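# A Superlinear Lower Bound on the Number of Integer Variables in Demand-Independent Pseudo-Polynomial Formulations for the Cutting Stock Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the number of integer variables of reflect, the half-capacity arc-flow formulation of Delorme and Iori, can be reduced. We consider mixed integer linear formulations of the cutting stock problem that have the demands only in the right-hand side and are exact for all sufficiently large demands. We prove that, if the bin capacity $c$ is large and all widths below $c$ are present, then every such formulation of pseudo-polynomial size has at least $c^{1.18}$ general integer variables, whatever use it makes of binary variables, continuous variables, and big-M constraints. The bound extends to size $2^{c^\eta}$ for a small $\eta>0$, and to formulations of any size that have no constant terms and are exact for all demands. Under the same assumptions, some sets of at most $c^\varepsilon$ item types require $c^{1-\varepsilon}$ general integer variables, which nearly matches reflect. Finally, suppose that all widths are present and that one may only declare continuous some variables of the pattern-based, arc-flow, one-cut, or reflect model. Then $(1/12-o(1))c^2$ integer variables must remain, and reflect attains this constant. For arbitrary formulations, the worst-case exponent remains open between 1.18 and 2.

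Keywords: cutting stock, pseudo-polynomial, reflect, integer variables, lower bounds.

## 1 Introduction

The *cutting stock problem* (CSP) asks for the smallest number of bins of capacity $c$ that can hold $d_j$ items of width $w_j$, for $j=1,\dots,m$. Its classical *mixed integer linear programming* (MILP) models are the pattern-based model of Gilmore and Gomory (1961), the *one-cut* model of Rao (1976) and Dyckhoff (1981), and the *arc-flow* model of Valério de Carvalho (1999). The last two have $O(mc)$ integer variables, and much work has gone into reducing this number. Brandão and Pedroso (2016) compressed the arc-flow graph. Delorme and Iori (2020) introduced *reflect*, which uses only the positions up to $c/2$, and Delorme and Martinovic (2025) extended it to related problems.

One could hope for much larger savings, because integrality need not be imposed arc by arc. For the matching problem, one integer variable per vertex is enough and all edge variables can be continuous (see Cevallos et al. 2018). Bader et al. (2018) and Paat et al. (2022) developed general methods that replace many integrality constraints by a few aggregated ones. It is thus natural to ask whether $O(c)$ integer variables, or far fewer, suffice for the CSP.

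The known lower bounds do not answer this question. Hildebrand et al. (2017) and Cevallos et al. (2018) bounded the number of integer variables in small MILP models of combinatorial problems, and Schade et al. (2023) obtained $\Omega(m/\log^2 m)$ for knapsack problems with $m$ items. These results concern 0/1 sets and stay below the dimension, which for the CSP is at most $c$. Extension complexity bounds for knapsack polytopes, the strongest of which is due to Pelleriti and Pokutta (2026), count inequalities rather than integer variables. Jansen et al. (2025) showed that optimal CSP solutions may need $2^{\Omega(m)}$ distinct patterns, but $O(m\log c)$ patterns always suffice (Eisenbrand and Shmonin 2006).

We consider models that, like reflect, keep the same constraint matrix for all sufficiently large demands. We provide the following contributions:

- We show that reflect is asymptotically optimal, including the constant, among the exact models obtained from the four models above by declaring variables continuous, when all widths are present;
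- We prove that, when all widths are present, every exact model of pseudo-polynomial size needs $c^{1.18}$ general integer variables. To our knowledge, no bound superlinear in $c$ was known, even for aggregations of the pattern variables;
- We prove a bound of $c^{1-\varepsilon}$ for the same models on certain sets of $m\le c^\varepsilon$ item types, for which reflect has $O(c^{1+\varepsilon})$ variables;
- We show that the last two bounds fail if the demands are bounded or if all restrictions on the model are lifted.

The results are asymptotic and say nothing about running times on benchmark instances.

Section 2 gives the definitions, and Section 3 treats the classical models. Section 4 develops a technique for arbitrary models, which Sections 5 and 6 apply. Section 7 discusses the assumptions and Section 8 concludes. All proofs are in the appendix.

## 2 The CSP and its formulations

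### 2.1 Problem description and notation

A *stock* consists of a capacity $c$ and of distinct integer widths $0<w_j<c$, $j=1,\dots,m$. A *pattern* is a vector $a\in\mathbb N^m$ with $\sum_j w_ja_j\le c$, and it is *full* if equality holds. We write $z_{opt}(d)$ for the number of bins needed for the demand $d\in\mathbb N^m$, $\mathbf 1$ for the all-ones vector, and $[n]$ for $\{1,\dots,n\}$.

The *complete stock* has the widths $1,\dots,c-1$. A stock is *symmetric* if $c-w$ is a width whenever $w$ is. In a symmetric stock, all demands can be raised without changing the difficulty of an instance.

**Lemma 1** *For a symmetric stock and an even $D\in\mathbb N$, $z_{opt}(d+D\mathbf 1)=z_{opt}(d)+Dm/2$.*

Proof. Given in Appendix A. □

### 2.2 Demand-independent formulations

A *formulation* for a stock is a rational system
$$Ax+Bd+hz\le b, \tag{1}$$
in which some components of $x$ are required to be integer, together with a threshold $d^0\in\mathbb N$. For all integer $d\ge d^0\mathbf 1$ and all $z\in\mathbb N$, the system must have a solution $x$ if and only if $z_{opt}(d)\le z$. The data may depend on the stock in any way, but not on $d$. A minimization model takes this form once its objective is bounded by $z$.

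The *size* of a formulation is the binary encoding length of $(A,B,h,b)$. An integer variable is *general* if it is unbounded over the real solutions $(x,d,z)$ of (1), so binary variables are not general. A formulation is *homogeneous* if $b=0$ and $d^0=0$. It is *$\eta$-admissible* if it is homogeneous or has size at most $2^{c^\eta}$. For any $\eta>0$, formulations of pseudo-polynomial size are $\eta$-admissible when $c$ is large.

We denote by $F_{GG}$, $F_{AF}$, $F_{OC}$, and $F_{RE}$ the pattern-based, arc-flow, one-cut, and reflect models, as stated by Delorme and Iori (2020). We recall the graph of $F_{RE}$ for even $c$. Item types are processed by decreasing width. An item of width $w$, placed at a position $l<c/2$ reached so far, gives a *standard* arc $(l,l+w)$ if $l+w\le c/2$. Otherwise it gives a *reflected* arc $(l,c-l-w)$, provided that $2l+w\le c$. There are $O(c)$ further arcs that carry no item. A bin is a pair of paths from 0 to a common vertex, exactly one of which ends with a reflected arc.

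The graph no longer depends on the demands once $d_j\ge\lfloor c/w_j\rfloor$ for all $j$, and we always use the graph obtained in that case. The four models are then homogeneous formulations.

## 3 Relaxing the variables of the classical formulations

The simplest way to save integer variables is to declare some of them continuous. The following instance shows what can go wrong.

**Example 1** *A CSP instance with $c=10\,000$, unit demands, and three classes of widths:*
$$4200+\{20,21,40,43,60,62\},\qquad 3200-\{21,22,43,46,64,66\},\qquad 2600+\{0,1,2,3,4,6\}.$$

The total width is $6c$. A full pattern has one item of each class, and its first and third offsets add up to the second. There are twelve such triples of offsets:
$$\begin{array}{cccc}(20,21,1)&(21,22,1)&(20,22,2)&(21,21,0)\\(40,43,3)&(43,46,3)&(40,46,6)&(43,43,0)\\(60,64,4)&(62,66,4)&(60,66,6)&(62,64,2).\end{array}$$
Every item lies in two of them, so weights $1/2$ give a fractional solution with six bins. An integer solution with six bins would take the first two or the last two patterns of each row. The first two share an item, so it would take the last two. But then the first and second rows both use the item of width 2600. Hence $z_{opt}>6$.

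Every dense set of three-item patterns contains a scaled copy of this example, which leads to our first result.

**Proposition 1** *Consider the complete stock with $c$ even. Then $F_{RE}$ has $c^2/12+O(c)$ variables. Every formulation obtained from $F_{GG}$, $F_{AF}$, $F_{OC}$, or $F_{RE}$ by declaring variables continuous has at least $(1/12-o(1))c^2$ integer variables.*

Proof. Given in Appendix A. □

## 4 A lower bounding technique for arbitrary formulations

The variables of an arbitrary formulation need not have any meaning in terms of arcs. We first pass to the recession cone, as in Jeroslow and Lowe (1984). This removes the constant terms and the binary variables, at the price of a scaling factor $\Delta$.

**Lemma 2** *Consider a formulation of size $L$ with $k$ general integer variables for a symmetric stock, and a set $\mathcal P$ of 0/1 patterns. There are a positive integer $\Delta$ and vectors $g(a)=(\Delta a,\Delta,u(a))\in\mathbb Z^{m+1+k}$, $a\in\mathcal P$, with the following property: if a non-negative real combination $(d,z,u)$ of these vectors is integer, then $z_{opt}(d)\le z$. Moreover, $\log\Delta\le|\mathcal P|L^{O(1)}$ in general, and one can take $\Delta=1$ if the formulation is homogeneous.*

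Proof. Given in Appendix B. □

If $k$ is small, the vectors $g(a)$ have many dependencies modulo a prime $p$. Dividing a dependency by $p$ gives a fractional packing that the formulation accepts, and we look for one that matches no integer packing. The prime must not divide $\Delta$. We therefore need a single stock that provides obstructions for very many primes, which is the purpose of the next two definitions.

Let $\mathcal T$ be a non-empty family of non-empty subsets of $[n]$. A *$(\mathcal T,E,Q)$-grid* in a stock is a set of distinct item types $(e,T,y_T)$, where $e\in[E]$, $T\in\mathcal T$, and $y_T\in\Omega^T$ for an alphabet $\Omega$ of size $Q$. For $y\in\Omega^n$, let $a(e,y)$ consist of one copy of $(e,T,y|_T)$ for each $T\in\mathcal T$. We require that the full patterns made of grid items be exactly the $a(e,y)$.

Let $\Gamma$ be a finite set of *labels*. A function $\Gamma^n\to\mathbb Q$ is *local* if it is a sum of functions, each depending only on the coordinates in one set of $\mathcal T$. A *$p$-gadget* for $\mathcal T$ consists of a function $\lambda:\Gamma^n\to\mathbb Z$ and of local functions $\sigma\ge0$ and $\Phi$ such that:

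- (G1) summing $\lambda$ over any one coordinate, with the others fixed, gives $0$ modulo $p$;
- (G2) $\lambda(s)\ne0$ implies $\sigma(s)=0$, and $\sigma(s)=0$ implies $\Phi(s)\in\mathbb Z$;
- (G3) $\sum_s\lambda(s)\Phi(s)\not\equiv0\pmod p$.

To place a gadget in a grid, we must assign labels to the letters of $\Omega$. Let $q$ be a power of 2, let $\psi:\mathbb F_q\to\{\pm1\}$ be a non-trivial additive character, and take $\Omega=\mathbb F_q^{t\times t}$ with $t\ge 2$. The Fourier transform of $M:\Omega\to\mathbb Z$ is $\widehat M(\Xi)=\sum_Y M(Y)\,\psi(\sum_{i,j}\Xi_{ij}Y_{ij})$.

**Lemma 3** *There are $q+1$ functions $M_s:\Omega\to\mathbb Z$ with pairwise disjoint supports such that:*

*(i) $\widehat M_s(\Xi)$ does not depend on $s$ if $\Xi$ has rank at least 2;*

*(ii) $\widehat M_s(\Xi)=\theta:=-q^{t-1}\prod_{i=1}^{t-2}(1-q^i)$ if $\Xi$ is invertible.*

Proof. Given in Appendix C. □

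Each $M_s$ thus has a dense spectrum, while the differences $M_s-M_{s'}$ have sparse ones. We combine this with the inequality on the rank of an entrywise product, in the manner of Haemers (1979) and of Alon (1998), who also exploited the dependence of ranks on the characteristic. The outcome is that a formulation needs nearly one general integer variable per full pattern of a grid.

**Proposition 2** *Fix $n$, $\mathcal T$, and $\varepsilon,\delta\in(0,1)$. Suppose that $\mathcal T$ has a $p$-gadget with $(\log p)^{O(1)}$ labels for every large prime $p$. Then there is $\eta>0$ such that the following holds for large $c$. If a symmetric stock of capacity $c$ contains a $(\mathcal T,E,Q)$-grid with $Q\ge c^\delta$, then each of its $\eta$-admissible formulations has at least $E\,Q^{(1-\varepsilon)n}-m-1$ general integer variables.*

Proof. Given in Appendix C. □

## 5 A superlinear lower bound

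Let $\mathcal T_3$ consist of the three pairs in $[3]$. A $(\mathcal T_3,E,Q)$-grid has the incidence structure of $E$ independent products of $Q\times Q$ matrices, with items as matrix entries and full patterns as scalar products. To obtain more than $c$ full patterns, we write the first construction of Coppersmith and Winograd (1990) in base 12. Cohn et al. (2005) gave related embeddings in abelian groups.

**Lemma 4** *For every large $c$ there is an integer $\nu$, with $c=1728^{\nu+o(\nu)}$, such that the complete stock contains a $(\mathcal T_3,E,10^\nu)$-grid with $E\ge(27/4)^{\nu-o(\nu)}$.*

A gadget for $\mathcal T_3$ comes from a two-dimensional complex whose homology has $p$-torsion. Small complexes of this kind are well known (see Newman 2019).

**Lemma 5** *For every prime $p$, $\mathcal T_3$ has a $p$-gadget with $O(\log p)$ labels.*

The two lemmas give our main result.

**Proposition 3** *There is $\eta>0$ such that, for all large $c$, every $\eta$-admissible formulation for the complete stock has at least $c^{1.18}$ general integer variables.*

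Proof. Given, with those of Lemmas 4 and 5, in Appendix D. □

**Remark 1** *Take the continuous relaxation of one of the four classical models for the complete stock, and require $k$ fixed rational linear forms in its variables to be integer. If the result is exact for all demands, it is a homogeneous formulation, so $k\ge c^{1.18}$ for large $c$. In particular, a bounded number of branching variables per vertex, chosen before the demands are known, cannot suffice.*

## 6 Stocks with few item types

When $m$ is much smaller than $c$, reflect has about $c$ variables, and the question is whether a smaller power of $c$ would do. Here we need grids in which every item depends on a small fraction of the coordinates. Let $\mathcal T_{n,r}$ consist of all $r$-subsets of $[n]$. The grid uses the sets of Behrend (1946) to enforce consistency, as Abboud et al. (2022) did for subset sum.

**Lemma 6** *Fix $2\le r<n$ and $\delta>0$. For every large $Q$, some symmetric stock with $Q^n\le c\le Q^{(1+\delta)n}$ and $m\le2\binom nrQ^r$ contains a $(\mathcal T_{n,r},1,Q)$-grid.*

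The gadget is built by a recursion modeled on secret sharing along a formula (Benaloh and Leichter 1990), with weights modulo $p$ in place of probabilities.

**Lemma 7** *Fix $j\ge4$, $n=3^j$, and $r=2^{j+2}$. For every large prime $p$, $\mathcal T_{n,r}$ has a $p$-gadget with $(\log p)^{O(1)}$ labels.*

**Proposition 4** *For every $\varepsilon\in(0,1/2)$ there are $\eta>0$ and stocks with arbitrarily large $c$ and $m\le c^\varepsilon$ for which every $\eta$-admissible formulation has at least $c^{1-\varepsilon}$ general integer variables.*

Proof. Given, with those of Lemmas 6 and 7, in Appendix E. □

On these stocks, the number of integer variables of reflect is within a factor $O(c^{2\varepsilon})$ of the minimum over all $\eta$-admissible formulations.

## 7 On the assumptions

We have assumed that formulations are exact for unbounded demands, and that they are either homogeneous or not too large. The next result, a consequence of the support bound of Eisenbrand and Shmonin (2006), shows that neither assumption can be removed.

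**Proposition 5** *Every stock has a formulation of size $2^{O(m\log c)}$ with $O(m^2\log^2c)$ integer variables, at most $m+1$ of which are general. If exactness is required only for $z\le\bar z$, there is a system (1) of size polynomial in $m$, $\log c$, and $\log\bar z$ with no general integer variable.*

Proof. Given in Appendix F. □

## 8 Conclusions and future research

We bounded the savings in integer variables that can be obtained over reflect by demand-independent models. On the complete stock, relaxing variables saves only a vanishing fraction, and no reformulation of pseudo-polynomial size goes below $c^{1.18}$. On certain stocks with few item types, no such reformulation goes below $c^{1-\varepsilon}$.

We did not determine the exponent for the complete stock, which lies between 1.18 and 2. Denser grids would raise it, but independent grids of the type used in Section 5 have at most $O(c^{3/2})$ full patterns, so a quadratic bound would need a different structure. Our arguments also show only that a model with few integer variables errs by at least one bin. It would be interesting to know whether its error must grow with $c$.

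## Appendix A Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* The demand $D\mathbf 1$ splits into $Dm/2$ pairs of widths $w$ and $c-w$. If the two items of a pair are in different bins, exchange the first with all companions of the second, whose total width is at most $w$. The pair then fills a bin. Hence adding a pair to any demand raises $z_{opt}$ by exactly one. □

*Proof of Proposition 1.* The item arcs of $F_{RE}$ with tail $l>0$ correspond to the pairs $(l,w)$ with $1\le w\le l$ and $2l+w\le c$. There are $c^2/12+O(c)$ of them, and there are $O(c)$ other arcs.

Call *triple* a full pattern with three widths $\alpha>\beta>\gamma$ and $\alpha\ne c/2$. There are $c^2/12+O(c)$ triples. Each is represented by giving value 1 to the following variables.

| model | private variable | other variables |
|---|---|---|
| $F_{GG}$ | the pattern | none |
| $F_{AF}$ | arc $(\alpha,\alpha+\beta)$ | arcs $(0,\alpha)$ and $(c-\gamma,c)$ |
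| $F_{OC}$ | cut of $c-\alpha$ into $\beta$ and $\gamma$ | cut of $c$ into $\alpha$ and $c-\alpha$ |
| $F_{RE}$, $\alpha<c/2$ | reflected $(\beta,\alpha)$ | standard $(0,\alpha)$ and $(0,\beta)$ |
| $F_{RE}$, $\alpha>c/2$ | standard $(\beta,\beta+\gamma)$ | reflected $(0,c-\alpha)$, standard $(0,\beta)$ |

Distinct triples have distinct private variables, and each other variable is determined by one item of the triple. Fix $\delta>0$ and suppose that $\delta c^2$ triples have a continuous private variable. We show that the model is not a formulation if $c$ is large.

Identify a triple with the point $(\alpha,\beta)$, and let $X\subset\mathbb Z^2$ be the twelve points of Example 1. By the multidimensional Szemerédi theorem (Furstenberg and Katznelson 1978), there is $N$ such that every subset of an $N\times N$ square of density at least $\delta/4$ contains a set $v+\tau X$, with $v\in\mathbb Z^2$ and $\tau$ a positive integer.

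Discard the triples for which $\alpha-\beta\le4N$, or $\beta-\gamma\le4N$, or
$$|n_1\alpha+n_2\beta+n_3\gamma-c|\le36N\quad\text{for some }(n_1,n_2,n_3)\in\{0,\dots,6\}^3\setminus\{(1,1,1)\}.$$
If $n_1=n_2=n_3$, the left-hand side is at least $c$. Otherwise it is the absolute value of a non-constant integer affine function of $(\alpha,\beta)$. So only $O(Nc)$ triples are discarded. Tiling $[c]^2$ with $N\times N$ squares, we find a square that contains a copy $v+\tau X$ made of remaining triples with continuous private variables.

In this copy, widths of the same class differ by at most $2N$. Hence its 18 widths are distinct, and a full bin made of these 18 items has one item of each class. Such bins are exactly the twelve triples, so the 18 items need more than six bins, as in Example 1.

Now give weight $1/2$ to the twelve representations. The demands are met with six bins. Every item lies in two triples, so only the twelve private variables are fractional, and they are continuous. Add an optimal integer solution for $D\mathbf 1$, with $D\ge d^0$ even. By Lemma 1, the model accepts an infeasible pair $(d,z)$ with $d\ge d^0\mathbf 1$. □

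## Appendix B Proof of Lemma 2

Fix an even $D\ge d^0$ and a solution $x^0$ of (1) for $(D\mathbf 1,Dm/2)$. Let $R$ be the polyhedron of the real solutions $(x,d,z)$ of (1). For $a\in\mathcal P$, the projection of $R$ on $(d,z)$ contains $(D\mathbf 1,Dm/2)+i(a,1)$ for all $i\in\mathbb N$. So $(a,1)$ lies in the recession cone of this projection, which is the projection of the recession cone of $R$. In other words, the system
$$Ax\le-Ba-h$$
is feasible. It therefore has a rational solution $x^a$ of encoding length $L^{O(1)}$ (Schrijver 1986, Chapter 10). Let $\Delta$ be the product of all denominators in the vectors $x^a$. In the homogeneous case, take instead as $x^a$ a solution of the formulation for $(a,1)$, and set $\Delta=1$.

In both cases, let $u(a)$ list the general integer components of $\Delta x^a$. The other integer components of $x^a$ are zero, because they are bounded on $R$.

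Suppose that $(d,z,u)=\sum_a\xi_ag(a)$ is integer, with $\xi\ge0$. Then $x^0+\sum_a\xi_a\Delta x^a$ satisfies (1), including integrality, for $(d+D\mathbf 1,z+Dm/2)$. Thus $z_{opt}(d+D\mathbf 1)\le z+Dm/2$, and Lemma 1 gives $z_{opt}(d)\le z$. □

## Appendix C Proofs of Lemma 3 and Proposition 2

*Proof of Lemma 3.* Let $Y'$ consist of the first $t-2$ rows of $Y$, let $Y''$ consist of the last two, and set $V(Y)=Y''(\ker Y')\subseteq\mathbb F_q^2$. For each of the $q+1$ one-dimensional subspaces $s$ of $\mathbb F_q^2$, define
$$M_s(Y)=|\ker Y|\ \text{ if }V(Y)=s,\qquad M_s(Y)=0\ \text{ otherwise.}$$
The supports are disjoint.

(i) Choose a non-zero $b_s\in s$, and let $G_s(Y)$ be the number of vectors $v$ with $Yv=(0,b_s)$. This number is $|\ker Y|$ if $s\subseteq V(Y)$ and 0 otherwise. So $G_s-M_s$ equals $|\ker Y|$ if $V(Y)=\mathbb F_q^2$ and 0 otherwise, and it does not depend on $s$. Moreover, $G_s$ is a sum over $v$ of functions of $Yv$. The transform of such a function is supported on the matrices $uv^\top$. Hence $\widehat G_s$ vanishes at rank at least 2, and (i) follows.

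(ii) The computation is of the kind used for bilinear forms by Delsarte (1978). By (i), we may take $s$ spanned by $(1,0)$. Write $y_i$ and $\xi_i$ for the rows of $Y$ and $\Xi$, and let $W$ be the row space of $Y'$, of dimension $\rho$. Then $V(Y)=s$ if and only if $y_t\in W$ and $y_{t-1}\notin W$. In that case $|\ker Y|=q^{t-\rho-1}$.

The sum of $\psi(\xi_t\cdot y_t)$ over $y_t\in W$ is $q^\rho$ if $\xi_t\perp W$ and 0 otherwise. Since $\xi_{t-1}\neq0$, the sum of $\psi(\xi_{t-1}\cdot y_{t-1})$ over $y_{t-1}\notin W$ is $-q^\rho$ if $\xi_{t-1}\perp W$ and 0 otherwise. The matrices $Y'$ that contribute are thus those with $Y'\Xi^\top=(Z\mid0)$ for a square matrix $Z$ of order $t-2$. As $\Xi$ is invertible, $Y'\mapsto Z$ is a rank-preserving bijection. Therefore
$$\widehat M_s(\Xi)=-q^{t-1}S_{t-2}(q),\qquad\text{where }S_l(v)=\sum_{Z\in\mathbb F_q^{l\times l}}v^{\operatorname{rank}Z}\,\psi(\operatorname{tr}Z).$$

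To evaluate $S_l$, fix the first $l-1$ rows of $Z$, of rank $\rho'$. The sum of $v^{\operatorname{rank}Z}\psi(Z_{ll})$ over the last row is $(v^{\rho'}-v^{\rho'+1})q^{\rho'}$ if the fixed rows all end in 0, and it is 0 otherwise. So $S_l(v)=(1-v)S_{l-1}(qv)$. With $S_0=1$, this gives $S_l(q)=\prod_{i=1}^l(1-q^i)$. □

*Proof of Proposition 2.* Consider an $\eta$-admissible formulation with $k$ general integer variables.

**Choice of the prime.** Fix an integer $t>2/\varepsilon$, and let $q$ be the largest power of 2 with $q^{t^2}\le Q$. Restrict the grid to $q^{t^2}$ letters and identify them with $\Omega=\mathbb F_q^{t\times t}$. Since $EQ\le m<c$, there are at most $c^{n}$ patterns $a(e,y)$. Apply Lemma 2 to them, and write $g(e,y)$ for the resulting vectors.

We have $\log\Delta\le c^n2^{O(c^\eta)}$. For large $c$, the interval $(c,2^{c^{2\eta}}]$ contains more than $\log_2\Delta$ primes, so it contains a prime $p$ that does not divide $\Delta$. Since $p>c\ge q^t$, it does not divide $\theta$ either.

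Take a $p$-gadget with $c^{O(\eta)}$ labels. As $q\ge c^{\delta/t^2}/2$, a small enough $\eta$ ensures $|\Gamma|\le q$. Assign to the labels $s\in\Gamma$ distinct functions $M_s$ from Lemma 3. Let $\ell:\Omega\to\Gamma$ take the value $s$ on the support of $M_s$ and be arbitrary elsewhere. We apply $\ell$ to words coordinatewise.

**Linear forms modulo $p$.** Fix $e'\in[E]$ and $y'\in\Omega^n$. Because $\sigma$ and $\Phi$ are local, there are linear functions $\sigma'$ and $\Phi'$ of the demand vector such that
$$\sigma'(a(e',y))=\sigma(\ell(y+y')),\qquad\Phi'(a(e',y))=\Phi(\ell(y+y')),$$
and both vanish on $a(e,y)$ for $e\ne e'$. Indeed, give each type $(e',T,y_T)$ the value of the term associated with $T$, and give all other types the value 0. Call $a(e,y)$ *tight* if $\sigma'(a(e,y))=0$. By (G2), $\Phi'$ is integer on tight patterns.

We claim that some linear form $\omega_{e',y'}$ on $\mathbb F_p^{m+1+k}$ satisfies
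$$\omega_{e',y'}(g(e,y))\equiv\Phi'(a(e,y))\pmod p\quad\text{for all tight }a(e,y). \tag{2}$$
Suppose not. By linear algebra over $\mathbb F_p$, there are coefficients $\alpha_a\in\{0,\dots,p-1\}$ on the tight patterns with $\sum_a\alpha_ag(a)\equiv0$ and $\sum_a\alpha_a\Phi'(a)\not\equiv0$. Then $(d,z,u)=\frac1p\sum_a\alpha_ag(a)$ is integer, and Lemma 2 gives $z_{opt}(d)\le z$.

The demand $d$ uses only grid items and has total width $zc$, so it is a sum of $z$ full patterns of the grid. These are all tight, because $\sigma'(d)=0$ and $\sigma\ge0$. Hence $\Phi'(d)$ is an integer. But $\Phi'(d)=\frac\Delta p\sum_a\alpha_a\Phi'(a)$ is not. This proves (2).

**Comparison of ranks.** For $y\in\Omega^n$, define
$$K(y)=\sum_{s\in\Gamma^n}\lambda(s)\prod_{i=1}^nM_{s_i}(y_i),\qquad K'(y)=\sum_{s\in\Gamma^n}\lambda(s)\Phi(s)\prod_{i=1}^nM_{s_i}(y_i).$$
Only the term $s=\ell(y)$ can be non-zero. So, if $K(y+y')\ne0$, then $a(e,y)$ is tight for $(e',y')$ by (G2). It follows from (2) that, for all $e,e',y,y'$,
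$$K(y+y')\,\omega_{e',y'}(g(e,y))\equiv\begin{cases}K'(y+y')&\text{if }e=e',\\0&\text{otherwise}\end{cases}\pmod p. \tag{3}$$

Read (3) as an identity between matrices with rows $(e',y')$ and columns $(e,y)$. For $f:\Omega^n\to\mathbb Z$, let $\operatorname{rk}f$ be the rank over $\mathbb F_p$ of the matrix $(f(y+y'))_{y',y}$. The left-hand side is the entrywise product of a matrix of rank $\operatorname{rk}K$ and a matrix of rank at most $m+1+k$. The right-hand side is block diagonal. Therefore
$$(m+1+k)\operatorname{rk}K\ \ge\ E\operatorname{rk}K'. \tag{4}$$

The group $\Omega^n$ has exponent 2 and $p$ is odd, so its character table is invertible modulo $p$ and diagonalizes these matrices. Thus $\operatorname{rk}f$ is the number of Fourier coefficients of $f$ that are non-zero modulo $p$. We have
$$\widehat K(\Xi_1,\dots,\Xi_n)=\sum_s\lambda(s)\prod_i\widehat M_{s_i}(\Xi_i).$$
If some $\Xi_i$ has rank at least 2, this is 0 modulo $p$ by Lemma 3(i) and (G1). At most $q^{2t}$ matrices have rank at most 1, so $\operatorname{rk}K\le q^{2tn}$.

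If all $\Xi_i$ are invertible, then $\widehat{K'}=\theta^n\sum_s\lambda(s)\Phi(s)\not\equiv0$ by Lemma 3(ii) and (G3). More than a quarter of all matrices are invertible, so $\operatorname{rk}K'\ge4^{-n}q^{t^2n}$.

Now (4) gives $m+1+k\ge4^{-n}E\,(q^{t^2})^{(1-2/t)n}$. Since $q^{t^2}\ge2^{-t^2}Q$ and $2/t<\varepsilon$, this is at least $EQ^{(1-\varepsilon)n}$ for large $c$. □

## Appendix D Proofs of Lemmas 4 and 5 and of Proposition 3

*Proof of Lemma 4.* We first find $E\ge(27/4)^{\nu-o(\nu)}$ ordered partitions $(A^e_1,A^e_2,A^e_3)$ of $[3\nu]$ into $\nu$-sets such that
$$(A^e_1,A^{e'}_2,A^{e''}_3)\text{ is a partition only if }e=e'=e''. \tag{5}$$
This is due to Coppersmith and Winograd (1990), and we repeat their argument.

Let $J=\binom{2\nu}\nu$, and let $P$ be a prime between $6J$ and $12J$. By Behrend (1946), some $S\subseteq\mathbb Z_P$ of size $P^{1-o(1)}$ has no non-trivial three-term progression. Choose $\rho,\rho',r_1,\dots,r_{3\nu}\in\mathbb Z_P$ independently and uniformly, and write $r(A)=\sum_{i\in A}r_i$. Keep a partition if the three values
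$$\rho+r(A_1),\qquad\rho'+r(A_2),\qquad\tfrac12\big(\rho+\rho'+r([3\nu]\setminus A_3)\big)$$
lie in $S$. The third value is the mean of the other two, so for a kept partition all three are equal. A given partition is thus kept with probability $|S|/P^2$.

Conditioned on this event, the $r_i$ remain uniform. At most $3J$ other partitions share a part with the given one in the same position. Each is kept with conditional probability $1/P$, since this requires one non-trivial linear equation in the $r_i$. So, for some choice, at least $\binom{3\nu}\nu J|S|/(2P^2)=(27/4)^{\nu-o(\nu)}$ kept partitions share no part in this way with another kept one. These satisfy (5), because a partition made of their parts is itself kept.

We now define the widths. Let $\Omega=\{1,\dots,10\}^\nu$, and read the indices $i\in[3]$ cyclically. To the type $(e,[3]\setminus\{i\},(y_{i+1},y_{i+2}))$, said to be of *class* $i$, associate a string of $3\nu$ digits. It has zeros on $A_i^e$, the digits of $y_{i+1}$ on $A^e_{i+1}$, and the digits of $y_{i+2}$, each subtracted from 11, on $A^e_{i+2}$. Let $v$ be the value of this string in base 12, and let $f\le20\nu$ be its digit sum. With $\Lambda=3\cdot12^{3\nu}$, $\Lambda'=61\nu\Lambda$, and $(\tau_1,\tau_2,\tau_3)=(11,12,14)$, define
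$$\text{code}=v+f\Lambda+\tau_i\Lambda',\qquad c_\nu=(12^{3\nu}-1)+33\nu\Lambda+37\Lambda'.$$
Take the largest $\nu$ with $4c_\nu\le c$, so that $c=1728^{\nu+o(\nu)}$. Write $c-4c_\nu=u_1+u_2+u_3$ with non-negative integers that differ by at most 1. A type of class $i$ gets the width $4\cdot\text{code}+u_i$. The code determines the class and the string, and by (5) the zeros determine $e$. So the widths are distinct.

Every $a(e,y)$ is full, because its three digits add up to 11 in each position. Conversely, consider a full pattern of grid items. Codes lie between $11\Lambda'$ and $15\Lambda'$, while $37\Lambda'<c_\nu<38\Lambda'$, so the pattern has three items. The sum of their terms $u_i$ differs from $u_1+u_2+u_3$ by at most 2, so their codes add up to $c_\nu$. In this addition there is no overflow into the multiples of $\Lambda$ or $\Lambda'$. Hence the $\tau_i$ add up to 37, which forces one item of each class. Also, the values $v$ add up to $12^{3\nu}-1$, and the digit sums add up to $33\nu$.

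The number $12^{3\nu}-1$ has digit sum $33\nu$, and any carry would lower the digit sum. So the three digits add up to 11 in every position. Digits are at most 10, so each position has at most one zero. There are $3\nu$ zeros in total, so the three zero sets form a partition. By (5) the items have the same $e$, and the digits then show that the pattern is some $a(e,y)$. □

*Proof of Lemma 5.* The binary expansion of $p$ gives an *addition chain* $1=a_0<\dots<a_l=p$ with $l\le2\log_2p$, in which each $a_i$ with $i\ge1$ equals $a_j+a_{j'}$ for some $j,j'<i$. Take one vertex with loops $t_0,\dots,t_l$. For each $i\ge1$ attach a disc along $t_jt_{j'}t_i^{-1}$, and attach one more disc along $t_l$. In the first homology group $t_i=a_it_0$, so this group is $\mathbb Z_p$.

Triangulate the complex with $O(l)$ simplices, by splitting each loop into three edges and adding a bounded number of vertices inside each disc. Let $H$ be the graph of the barycentric subdivision. Its vertices have three colors, given by the dimensions of the original simplices, and its triangles are exactly the 2-simplices of the subdivision. Orient every edge from color $i$ to color $i+1$, cyclically. The boundary $\partial$ of a suitably oriented triangle is then the sum of its three edges.

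Let $\kappa$ be an integer 1-cycle whose class has order $p$, and write $p\kappa=\partial\lambda$ for an integer 2-chain $\lambda$. Since $\mathbb Q/\mathbb Z$ is divisible, some homomorphism from the 1-chains modulo boundaries to $\mathbb Q/\mathbb Z$ maps $\kappa$ to $1/p$. Lift it to rational edge weights $\varphi$.

Let $\Gamma$ be the vertex set of $H$. For $s\in\Gamma^3$, call the pair $(s_i,s_{i+1})$ *allowed* if it is an edge with colors $i$ and $i+1$. Let $\sigma(s)$ count the pairs that are not allowed, and let $\Phi(s)$ be the sum of $\varphi$ over the allowed ones. Extend $\lambda$ by zero outside the triangles. Then (G1) follows from $\partial\lambda=p\kappa$, and (G2) holds because $\varphi$ is integer on boundaries. Finally, $\sum_s\lambda(s)\Phi(s)=\varphi(\partial\lambda)=p\,\varphi(\kappa)\equiv1\pmod p$, which is (G3). □

*Proof of Proposition 3.* The complete stock is symmetric. By Lemmas 4 and 5, Proposition 2 applies with $\varepsilon=0.002$ and $\delta=1/4$. It gives at least $(6.75\cdot1000^{0.998})^{\nu-o(\nu)}-c$ general integer variables. The result follows from $\log(6.75\cdot1000^{0.998})/\log1728>1.1809$. □

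## Appendix E Proofs of Lemmas 6 and 7 and of Proposition 4

*Proof of Lemma 6.* Let $G=\binom nr$ and $h=\binom{n-1}{r-1}-1\ge1$. For each $i\in[n]$, fix a set $T_i\in\mathcal T_{n,r}$ that contains $i$. For large $Q$, Behrend's construction (see Abboud et al. 2022) gives a set $\Omega\subseteq\{0,\dots,R\}$ of size $Q$, with $R\le Q^{1+\delta/2}$, in which $v_1+\dots+v_h=hv_0$ implies $v_0=v_1=\dots=v_h$.

Give the type $(T,y_T)$ a code in mixed radix, with two kinds of digits:

- for each $T'\in\mathcal T_{n,r}$, a digit of radix $G+1$, equal to 1 if $T'=T$ and to 0 otherwise;
- for each $i\in[n]$, a digit of radix $GhR+1$, equal to $h(R-y_i)$ if $T=T_i$, to $y_i$ if $i\in T\ne T_i$, and to 0 if $i\notin T$.

The target code has digits 1 of the first kind and $hR$ of the second. Let $\Lambda$ be the product of all radices. Give each type the width $G\Lambda+\text{code}$, and set $c=G^2\Lambda+\text{target}$. The widths are distinct, and $Q^n\le c\le Q^{(1+\delta)n}$ for large $Q$.

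Codes are smaller than $\Lambda$, so a full pattern has exactly $G$ items, and their codes add without carries. The digits of the first kind match the target exactly when there is one item for each $T$. In that case, digit $i$ matches exactly when the letter $y_i$ of the item for $T_i$ is the mean of the $h$ other letters in coordinate $i$, that is, when all of them agree. So these types form a grid. Adding the widths $c-w$ makes the stock symmetric and at most doubles $m$. □

*Proof of Lemma 7.* A *weighting* is a finite formal integer combination of vectors, where $[v]$ denotes the vector $v$ with coefficient 1. Its *mass* is the sum of its coefficients, and its *marginal* on a set of coordinates is its image under projection.

**Three coordinates.** Let $C$ be the addition chain from the proof of Lemma 5, and let $C'=C\cup\{p-a:a\in C\}$, which contains 0. Write $\langle a\rangle=[a]-[0]$. For $a,b,a+b\in C$, the weighting
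$$[a+b,0,p-a-b]-[a,b,p-a-b]-[b,0,p-b]+[0,b,p-b]$$
has first marginal $\langle a+b\rangle-\langle a\rangle-\langle b\rangle$, and its other two marginals are zero. By induction along the chain, an integer combination of these weightings has first marginal $\langle p\rangle-p\langle1\rangle$. Subtract it from $[p,0,0]$. We obtain a weighting $\beta$ of mass 1, supported on triples from $C'$ with sum $p$, whose three one-coordinate marginals are all congruent to $[0]$ modulo $p$.

**Recursion.** For $v\in\mathbb Z$, define weightings $\mu_h(v)$ of vectors indexed by the words in $[3]^h$ through $\mu_0(v)=[v]$ and
$$\mu_{h+1}(v)=\sum_{a_1,a_2,a_3}\beta(a_1,a_2,a_3)\ \mu_h(a_1v)\otimes\mu_h(a_2v)\otimes\mu_h(a_3v),$$
where the three blocks correspond to the first letter of the index. By induction, $\mu_h(v)$ has mass 1 and is supported on vectors with sum $p^hv$. Also, $\mu_h(0)=[0]$.

Call two words *opposite* if they differ in every position, and let $U(i)$ be the set of words not opposite to $i$. We claim that
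$$\text{the marginal of }\mu_h(v)\text{ on }U(i)\text{ is congruent to }[0]\text{ modulo }p. \tag{6}$$
For $h=0$, the set $U(i)$ is empty, and (6) states that the mass is 1. For $i=(i_1,i')$, the set $U(i)$ consists of the whole block $i_1$ and of a copy of $U(i')$ in each other block. By induction, the marginal of $\mu_{h+1}(v)$ is congruent to $\sum_a\beta(a)\,\mu_h(a_{i_1}v)\otimes[0]\otimes[0]$. By the property of $\beta$, this is congruent to $\mu_h(0)\otimes[0]\otimes[0]$, which proves (6).

**The gadget.** Let $\Sigma$ be the set of products of $j$ elements of $C'$. It contains 0 and all entries of the vectors in the support of $\mu_j(1)$. Its size $N$ is $O(\log^jp)$, so $N<p$ for large $p$. Fix a bijection $\iota:\mathbb Z_N\to\Sigma$.

Identify $[n]$ with $[3]^j$, and let $\Gamma=\mathbb Z_N^{2^j}$. The label $s_i$ in coordinate $i$ has one component $s_{iu}$ for each of the $2^j$ words $u$ opposite to $i$. For $u\in[3]^j$, set
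$$\pi_u(s)=\iota\Big(\sum_{i\text{ opposite to }u}s_{iu}\Big).$$
Let $\lambda(s)$ be the coefficient of the vector $\pi(s)$ in $\mu_j(1)-[0]$, and let
$$\Phi=p^{-j}\sum_u\pi_u,\qquad\sigma=\Phi^2(1-\Phi)^2.$$
Each $\pi_u$ depends on $2^j$ coordinates, so $\Phi$ and $\sigma$ are local for $r=4\cdot2^j$.

As $s_i$ varies with the other labels fixed, the entries $\pi_u$ with $u\in U(i)$ stay fixed, and the remaining entries take every combination of values in $\Sigma$ once. So (G1) follows from (6). The vectors in the support of $\mu_j(1)$ give $\Phi=1$, and the zero vector gives $\Phi=0$, which yields (G2). Finally, all fibers of $\pi$ have the same size, a power of $N$. Since $\mu_j(1)$ has mass 1, $\sum_s\lambda(s)\Phi(s)$ equals this power, which yields (G3). □

*Proof of Proposition 4.* Choose $j\ge4$ with $r/n=4(2/3)^j<\varepsilon/2$, and apply Lemma 6 with $\delta=\varepsilon/3$. For large $Q$, we have $m\le c^\varepsilon$ and $Q\ge c^{1/(2n)}$. By Lemma 7, Proposition 2 applies with $\varepsilon/3$ in place of $\varepsilon$. The number of general integer variables is thus at least
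$$Q^{(1-\varepsilon/3)n}-m-1\ \ge\ c^{1-2\varepsilon/3}-c^\varepsilon-1\ \ge\ c^{1-\varepsilon}.\qquad\square$$

## Appendix F Proof of Proposition 5

We have $z_{opt}(d)\le z$ if and only if $(d,z)$ is a non-negative integer combination of the vectors $(a,1)$, where $a$ ranges over all patterns, including the empty one. Eisenbrand and Shmonin (2006) showed that a non-negative integer combination of vectors in $\mathbb Z^l$, with entries of absolute value at most $c$, can be rewritten with at most $2l\log_2(4lc)$ of them. As $m<c$, some $s=O(m\log c)$ patterns suffice.

Let $\Theta$ be the factorial of $(m+1)!\,c^{m+1}$. It is a multiple of every non-zero determinant formed by $m+1$ vectors $(a,1)$. Consider the system
$$(d,z)=\Theta\,(d',z')+\sum_{i=1}^su_i\,(a^i,1),\qquad(d',z')=\sum_a\xi_a\,(a,1). \tag{7}$$
Here $(d',z')$ is integer, $\xi\ge0$ is continuous, and each $u_i$ is an integer between 0 and $\Theta-1$. Each $a^i$ is a variable pattern, written in binary and subject to the capacity constraint. The products of $u_i$ with binary variables are linearized in the usual way.

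By Carathéodory's theorem and Cramer's rule, $\Theta(d',z')$ is a non-negative integer combination of the vectors $(a,1)$. So (7) implies $z_{opt}(d)\le z$. Conversely, a packing with at most $s$ patterns gives a solution of (7), by dividing their multiplicities by $\Theta$ with remainder.

The system has size $2^{O(m\log c)}$ and $O(sm\log c)$ integer variables, of which only $d'$ and $z'$ can be general. If $z\le\bar z$, it is enough to remove $(d',z')$ and $\xi$, and to bound each $u_i$ by $\bar z$. □
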